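# A Three-Quarter Power Law for Safe Bayesian Optimization with One Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe multi-task Bayesian optimization certifies inputs with a Gaussian process error band, which must be widened when the correlation between system and simulator is inferred from data. The robust scaling factor of Lübsen, Hespe and Eichler grows at least linearly in the number $n$ of evaluations, whereas a logarithmic factor suffices for a known correlation. We determine how much of this gap can be closed for one simulator with nonnegative correlation. If the data are collected in $B\ge2$ adaptive batches, the optimal factor, in the worst case over kernels and sampling rules, is $\min\{n^{2/3}B^{1/3},n^{3/4}\}$ up to logarithms. The upper bound holds because a sampling rule cannot distort the posterior mean any further without revealing the correlation. The lower bound holds for every hyperprior with a density and for bands with arbitrary centers. It comes from a feedback rule that hides the correlation while the posterior variance collapses.

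## 1 Introduction

When experiments on a physical system are expensive, Bayesian optimization can draw on a simulator. Multi-task Gaussian processes couple the two through a correlation matrix, which is learned along the way (Bonilla et al., 2007; Swersky et al., 2013; Letham and Bakshy, 2019). When some inputs can damage the system, a safe algorithm evaluates only those certified by a band $\mu\pm\beta^{1/2}\sigma$ (Sui et al., 2015). The scaling factor $\beta$ therefore determines how far the algorithm may explore.

If the prior is known and the domain $\mathcal X$ is finite, a factor of order $\ln|\mathcal X|$ is valid under every sampling rule (Srinivas et al., 2010). Capone et al. (2022) treated unknown lengthscales through their hyperposterior, and Lübsen et al. (2024) did so for unknown task correlations. Their factor contains a term for the displacement of the posterior mean, which makes it at least of order $n$. They drop this term in their experiments and anticipate milder bounds when only the main task must be safe. Lübsen and Eichler (2025) refined the analysis and derived explicit multi-task factors. To our knowledge, the literature contains neither an $o(n)$ guarantee for all kernels nor a lower bound.

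Related results do not settle the question. Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptive sampling inflates frequentist confidence intervals, but this effect disappears under a known prior. Hvarfner et al. (2026) bound the Fisher information about a task correlation for fixed designs and recommend restricting it to nonnegative values. Wang (2026) controls predictions along the sampled trajectory when covariance parameters are estimated. An error band must also hold away from that trajectory, on the scale of the posterior standard deviation.

**Contribution.** For one simulator with nonnegative correlation and $B\ge2$ batches, we show that the optimal scaling factor is

$$\psi(n,B)=\min\{n^{2/3}B^{1/3},\;n^{3/4}\}$$

up to logarithms. Thus a single round of adaptation already costs $n^{2/3}$, and the cost saturates at $n^{3/4}$ after $n^{1/4}$ batches. Theorem 4 gives the upper bound, which improves the exponent of Lübsen et al. (2024) by exploiting the contraction of the hyperposterior. Theorem 6 gives the lower bound, which holds even for one value of the main task. In particular, the displacement term cannot be dropped in general.

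## 2 Fundamentals

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm.

### 2.1 Two-Task Gaussian Processes

Let $\mathcal X$ be finite and let $k$ be a kernel with $k(x,x)\le1$ and kernel matrix $K\in\mathbb R^{\mathcal X\times\mathcal X}$. The main task is $f_1$ and the simulator is $f_2$. An evaluation returns $f_i(x)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,1)$. Any other fixed signal-to-noise ratio only rescales $n$ by a constant, since $h$ repetitions divide the noise variance by $h$.

**Assumption 1.** The correlation $r$ is drawn from a hyperprior $\pi$ on $[0,1-\nu]$, where $0<\nu<1$. Given $r$, the pair $(f_1,f_2)$ is a centered Gaussian process with kernel $\begin{pmatrix}1&r\\ r&1\end{pmatrix}k$.

This is the two-task case of the model of Lübsen et al. (2024), with $r$ bounded away from one. Let $X_i$ list the inputs of task $i$ in chronological order, and put

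$$K_{ij}=k(X_i,X_j),\qquad S_r=\begin{pmatrix}K_{11}+I&rK_{12}\\ rK_{21}&K_{22}+I\end{pmatrix}.$$

Since $S_r$ is affine in $r$ and $S_{\pm1}\succeq0$, we have

$$\pm\,\partial_rS_r\preceq S_0\preceq S_r/\nu\qquad(0\le r\le1-\nu).\tag{1}$$

The usual posterior mean and variance of $f_i(x)$, computed with correlation $r$, are $\mu_{r,i}(x)$ and $\sigma^2_{r,i}(x)$. The latter is the smallest error variance of a linear predictor when the inputs are regarded as fixed.

### 2.2 Adaptive Sampling and the Hyperposterior

An *$(n,B)$-rule* makes $n$ evaluations in at most $B$ batches. The size, inputs and tasks of each batch are measurable functions of earlier observations. Randomized rules are covered by conditioning on their seed, and $B=n$ covers all sequential algorithms.

Adaptive choices contribute no factor to the likelihood. Given $r$, the observation vector $y$ therefore has density $p_r(y)=\mathcal N(y;0,S_r)$, with $S_r$ evaluated at the inputs that $y$ produces. This density is the product of the usual predictive densities. The sum $y^TS_r^{-1}y$ of squared normalized innovations is $\chi^2_n$-distributed. Given $r$ and $y$, the value $f_i(x)$ has law $\mathcal N(\mu_{r,i}(x),\sigma_{r,i}^2(x))$.

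Fix $\delta\in(0,1/4)$ and put

$$\ell=\ln\frac{7n|\mathcal X|}{\nu\delta}.$$

By a union bound, with probability at least $1-\delta$,

$$|f_i(x)-\mu_{r,i}(x)|\le\sqrt{2\ell}\,\sigma_{r,i}(x)\qquad\text{for all }x,i.\tag{2}$$

This band uses the true $r$. The robust factor of Lübsen et al. (2024) is $(2\lambda|y|+\gamma\max\beta^{1/2})^2$ with $\lambda,\gamma\ge1$. It is at least of order $n$, because $|y|^2\ge y^TS_r^{-1}y$.

We call an estimate $\hat r(y)$ *$\delta$-central* if the hyperposterior gives mass at least $\delta$ to each of $\{r\le\hat r\}$ and $\{r\ge\hat r\}$. Examples are the posterior median and the endpoints of the equal-tailed credible interval of level $1-2\delta$.

## 3 A Sublinear Uniform Error Bound for Unknown Correlation

One statistic of the design controls both how much is learned about $r$ and how much harm a wrong $r$ can do. Let $L_i$ be the lower triangular Cholesky factor of $K_{ii}+I$, and set

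$$R=L_1^{-1}K_{12}L_2^{-T}.$$

Its rows correspond to main-task evaluations and its columns to simulator evaluations. Its operator norm is at most one, because $S_1\succeq0$.

Split every batch into a main-task *stage* followed by a simulator stage. For a main-task stage $s$, let $R_s$ be the submatrix of $R$ formed by the rows of that stage and the columns of all earlier simulator evaluations. For a simulator stage, let $R_s$ be the analogous submatrix of $R^T$. Each entry of $R$ lies in exactly one $R_s$. Define

$$G=\sum_s\|R_s\|_4^4 .$$

**Lemma 2.** Under Assumption 1, let $\hat r$ be $\delta$-central. With probability at least $1-\delta$,

$$(r-\hat r)^4\,G\le(r^2-\hat r^2)^2\,G\le64\ell .$$

*Proof.* See Appendix A. ∎

Thus a large $G$ forces the hyperposterior to contract. The next lemma shows that a small $G$ limits the displacement of the posterior mean.

**Lemma 3.** Under Assumption 1, consider an $(n,B)$-rule and let

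$$d=\min\{\sqrt2\,n^{3/4}G^{1/4},\;4n^{2/3}(BG)^{1/3}\}.$$

With probability at least $1-2\delta$, for all $r'\in[0,1-\nu]$, $x\in\mathcal X$ and $i\in\{1,2\}$,

$$\big(\mu_{r,i}(x)-\mu_{r',i}(x)\big)^2\le\frac{8\ell}{\nu^2}(r-r')^2(2+d)\,\sigma^2_{r',i}(x).$$

Moreover, $\sigma^2_{r,i}(x)\le(2/\nu)\,\sigma^2_{r',i}(x)$ always holds.

*Proof.* See Appendix B. ∎

When the two lemmas are combined, $G$ cancels.

**Theorem 4.** Let Assumption 1 hold, let the data come from any $(n,B)$-rule, and let $\hat r$ be $\delta$-central. Then with

$$\bar\beta=196\,\nu^{-2}\ell^{4/3}\,\psi(n,B)$$

we have

$$\mathbb P\big(|f_i(x)-\mu_{\hat r,i}(x)|\le\bar\beta^{1/2}\sigma_{\hat r,i}(x)\ \text{ for all }x,i\big)\ge1-4\delta .$$

*Proof.* Work on the intersection of the events in (2), Lemma 2 and Lemma 3. Since $|r-\hat r|\le1$, Lemma 2 gives

$$(r-\hat r)^2G^{1/4}\le(64\ell)^{1/4},\qquad (r-\hat r)^2G^{1/3}\le(64\ell)^{1/3}.$$

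As $\ell,\psi\ge1$, it follows that $(r-\hat r)^2(2+d)\le18\ell^{1/3}\psi$. By Lemma 3, the two posterior means differ by at most $12\nu^{-1}\ell^{2/3}\psi^{1/2}\sigma_{\hat r,i}(x)$. The error in (2) is at most $2\sqrt{\ell/\nu}\,\sigma_{\hat r,i}(x)$. Adding the two proves the claim. ∎

## 4 A Matching Lower Bound

We measure a quantity $W$ through $m$ channels, each contaminated by a small term whose mean is proportional to $r$. Averaging removes the fluctuations of the contamination but not its mean. The posterior variance of $W$ becomes very small, while its posterior mean still depends on $r$. Aligning many small biases by adaptive choices is also the mechanism behind frequentist lower bounds such as that of Lattimore (2023).

The difficulty here is that the *variance* of the contamination also depends on $r$ and can reveal it. We limit this leak in two ways. Each channel carries a large mask, and the average of the masks is part of $W$. In addition, the channels are read gradually, with feedback that cancels most of the remaining dependence on the variance.

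**Lemma 5.** There is an absolute constant $C$ with the following property. For integers $1\le b\le t$ with $t\ge C$, there are a vector $a\in\mathbb R^b$ with $|a|^2=t$ and a strictly lower triangular $F\in\mathbb R^{b\times b}$ for which (i)–(iii) hold.

Let $m\ge2$, $|\theta|\le1$, $0\le v\le1$ and $|\tilde v|\le2$. For $i=1,\dots,m$, let $Z,A_i\sim\mathcal N(0,1)$, $\Theta_i\sim\mathcal N(\theta,v)$ and $\epsilon_i\sim\mathcal N(0,I_b)$ be independent. With bars denoting averages over $i$, put

$$Y_i=Z+A_i+\Theta_i/\sqrt t,\qquad W=Z+\bar A,$$

and define $y_i\in\mathbb R^b$, one coordinate at a time, by

$$y_i=aY_i+\tilde v\,c_i+\epsilon_i,\qquad c_i=F(y_i-\bar y).\tag{3}$$

(i) The Kullback–Leibler (KL) divergence of the law of $(y_i)_i$ from its law for $\theta=v=\tilde v=0$ is at most

$$\frac Ct+\frac{Cm}{t^2}\Big(\frac1b+(v-\tilde v)^2\Big).$$

(ii) The statistic $\hat W=a^T\bar y/t$ satisfies $\hat W-W\sim\mathcal N\big(\theta/\sqrt t,\ (1+v)/(mt)\big)$.

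(iii) $\mathbb E\sum_i|c_i|^2\le Cm/t$.

*Proof.* See Appendix C. ∎

For $b=1$ we have $F=0$, so $\tilde v$ plays no role and may be set to $v$. For $b>1$ the feedback must be multiplied by an approximation $\tilde v$ of the unknown variance $v$. The sampling rule achieves this without learning $v$, by first storing $v$ in an unobserved function value.

### The Sampling Rule

We use the linear kernel $k(x,x')=x^Tx'$. Then $f_i(x)=\omega_i^Tx$, where, given $r$, the coordinate pairs of the weights $(\omega_1,\omega_2)$ are independent with unit variances and correlation $r$.

A *query* of $\omega_1^Tx$, for a nonzero $x$ of any length, consists of $h=\lceil|x|^2\rceil$ main-task evaluations at $x/\sqrt h$. Their sum divided by $\sqrt h$ is $\omega_1^Tx$ plus standard normal noise. Their deviations from their mean are pure noise and carry no information.

Fix $\varepsilon\in(0,1)$ and set

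$$b=\max\big\{1,\min\{B-3,\lfloor(\varepsilon n)^{1/4}\rfloor\}\big\},\qquad t=\lfloor(\varepsilon n/b)^{1/3}\rfloor,$$

$$m=\lceil\varepsilon^2t^2b\rceil,\qquad m'=\lceil\varepsilon t^2\rceil .$$

As $n\to\infty$, we have $t\to\infty$ uniformly in $B$. For large $n$ and some $c_\varepsilon>0$,

$$b\le t,\qquad (m+m')t\le2\varepsilon n,\qquad m\ge c_\varepsilon\psi(n,B).\tag{4}$$

The input space has $2m+2m'$ blocks of three coordinates. It also has single coordinates, whose main-task weights are called $Z,A_1,\dots,A_m$ and $Z',A_1',\dots,A'_{m'}$. The distributions below are conditional on $r$ and the preceding observations.

1. **Align the biases (one batch).** Evaluate the simulator at the coordinate vectors of every block. If a block returns $\eta\in\mathbb R^3$, its main-task weights are $\mathcal N(r\eta/2,vI)$ with $v=1-r^2/2$. Among the first $2m$ blocks, select $m$ with $|\eta|\ge1$. In each, choose a unit vector whose inner product with $\eta$ is one. The main-task weights $\Theta_i$ along these vectors are independent $\mathcal N(r/2,v)$.

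2. **Turn the variance into a mean (one batch).** In each of the other $2m'$ blocks, choose two orthonormal vectors orthogonal to $\eta$, and evaluate the main task at $t^{-1/2}$ times each. The result is $\eta'\sim\mathcal N(0,(1+v/t)I_2)$. Given $\eta'$, the two weights are $\mathcal N(v'\eta'/\sqrt t,v'I_2)$ with $v'=v/(1+v/t)$. Selecting blocks and unit vectors as in Step 1 gives $m'$ independent weights $\Theta_i'\sim\mathcal N(v'/\sqrt t,v')$.

3. **Store the variance (one batch).** Run (3) on the primed variables, with $m'$ channels and $b$ replaced by $1$. Define the unobserved number $\tilde v=t(\hat W'-W')$. By Lemma 5(ii) and $|v-v'|\le1/t$,
$$\mathbb E(\tilde v-v)^2\le t^{-2}+2t/m'\le3/(\varepsilon t).\tag{5}$$

4. **Measure with feedback ($b$ batches).** Run (3) on the unprimed variables. In batch $j$, obtain $y_{ij}$ by querying $a_jY_i-tc_{ij}W'$ and adding the known number $tc_{ij}\hat W'$.

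If $b=1$, Steps 2 and 3 are omitted and we put $\tilde v=v$. In either case at most $B$ batches are used. The rule stops if too few blocks can be selected.

**Theorem 6.** Let Assumption 1 hold, and let $\pi_{\max}$ be the mass of the largest atom of $\pi$. For every $\rho>0$ there are $c>0$ and $n_0$, depending only on $\pi$ and $\rho$, with the following property. For all $n\ge n_0$ and $B\ge2$, there exist a domain with $|\mathcal X|\le n^{15}$, a kernel with $k(x,x)\le1$, an $(n,B)$-rule and an input $x_\star$ such that

$$\mathbb P\Big(|f_1(x_\star)-\hat\mu|\le\sqrt{c\,\psi(n,B)}\;\sigma_{\hat r,1}(x_\star)\Big)\le\pi_{\max}+\rho$$

for all data-dependent $\hat\mu\in\mathbb R$ and $\hat r\in[0,1)$.

*Proof.* Fix $\varepsilon$ and let $n$ be large. All constants in $O(\cdot)$ are absolute. Let $x_\star$ be the vector with $f_1(x_\star)=W/2$. Blocks pass their selection tests independently, each with probability at least $e^{-1/2}>1/2$. Hence the rule stops for lack of blocks with probability $o(1)$.

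*The data hardly depend on $r$.* We compare each step, given the past, with a reference law that does not involve $r$.

- The observations of Step 1 do not depend on $r$.
- Those of Step 2 have KL divergence $O(m'/t^2)=O(\varepsilon)$ from independent standard normals.
- For Step 3, Lemma 5(i) gives divergence $O(1/t+m'/t^2)=O(\varepsilon)$.
- For Step 4, condition also on $W'$. This fixes $\tilde v$ and leaves the law of $(Z,A_i,\Theta_i)$ unchanged. By (5), $|\tilde v|\le2$ with probability $1-o(1)$. By Lemma 5(i), (5) and $b\le t$, the divergence restricted to this event has expectation
$$O\Big(\frac1t+\varepsilon^2b\Big(\frac1b+\frac1{\varepsilon t}\Big)\Big)=O(\varepsilon).$$

The raw query results of Step 4 are a fixed function of the earlier data and the $y_i$. Apply Pinsker's inequality, average over $W'$ by convexity, and sum over the steps. For every $r$, the law of the data is then within total variation $O(\sqrt\varepsilon)$ of one common law.

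*The budget suffices.* Steps 1–3 use $O(m+m't)$ evaluations. Step 4 uses at most $mb+3mt+2t^2\sum_i|c_i|^2$. By Lemma 5(iii), this has conditional expectation $O(mt)$ when $|\tilde v|\le2$. By (4) and Markov's inequality, the total exceeds $n$ with probability $O(\varepsilon)$. We stop before any batch that would exceed the budget, and spend unused evaluations at the zero vector in the last batch.

*The posterior variance is small.* Suppose the rule completes, and regard its inputs as fixed. Since $\sum_ic_i=0$, the terms involving $W'$ and $\hat W'$ cancel in $\hat W$. Thus $\hat W$ is a linear combination of raw main-task observations, with a coefficient vector $w$ satisfying $|w|^2=1/(mt)$, and its noise-free part is $W+\bar\Theta/\sqrt t$. The $\Theta_i$ are weights along orthonormal vectors. This predictor of $W$ therefore has error variance $2/(mt)$ for every correlation.

*The domain can be made finite.* Every evaluated input lies in the unit ball of one of $O(n^2)$ fixed subspaces of dimension at most six. Let $\mathcal X$ consist of $0$, $x_\star$ and an $n^{-2}$-net of each of these balls, so that $|\mathcal X|=O(n^{14})$. Evaluate at the nearest point of $\mathcal X$ and otherwise proceed as before.

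Given the weights, rounding changes each conditional observation mean by at most $n^{-2}\max_i|\omega_i|$. Since $\mathbb E|\omega_i|^2=O(n)$, the chain rule bounds the resulting KL divergence by $O(n^{-2})$. The joint law of $r$, the weights and the observations thus changes by $o(1)$ in total variation. The combination of inputs in the predictor moves by at most $n^{-3/2}|w|$. Whenever the rule completes, we therefore have

$$4\sigma^2_{\hat r,1}(x_\star)\le3/(mt).$$

*A narrow band would reveal $r$.* By Lemma 5(ii), $|\hat W-W-r/(2\sqrt t)|\le\varepsilon/\sqrt t$ outside an event of probability $O(\varepsilon)$, in which we include non-completion. If also $|f_1(x_\star)-\hat\mu|\le\varepsilon\sqrt m\,\sigma_{\hat r,1}(x_\star)$, then $|W-2\hat\mu|\le2\varepsilon/\sqrt t$, and hence

$$\big|r-2\sqrt t\,(\hat W-2\hat\mu)\big|\le6\varepsilon .$$

The joint law of $r$ and the data is within total variation $O(\sqrt\varepsilon)$ of a product law with first marginal $\pi$. The probability that this band covers $f_1(x_\star)$ is therefore at most

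$$\sup_z\pi([z-6\varepsilon,z+6\varepsilon])+O(\sqrt\varepsilon),$$

which tends to $\pi_{\max}$ as $\varepsilon\to0$. Choose $\varepsilon$ small enough and put $c=\varepsilon^2c_\varepsilon$, using (4). ∎

If $\pi$ has a density, as a truncated prior of Lewandowski et al. (2009) does, then $\pi_{\max}=0$. The theorem also covers data-dependent scaling factors: if a band has coverage $1-\delta$, its factor exceeds $c\,\psi(n,B)$ with probability at least $1-\delta-\pi_{\max}-\rho$. On the same domain, (2) gives a factor $O(\ln n)$ for known $r$, and Theorem 4 gives $O(\psi(n,B)\ln^{4/3}n)$.

**Remark 7.** Theorem 4 needs nonnegativity. Let $r=\pm r_0$ with equal probabilities, where $0<r_0<1$. Take $m$ proportional to $n$, perform Step 1, and query each $Z+\Theta_i$ once. Both signs give the same $v$, so the average $\bar y\sim\mathcal N(r/2,1+O(1/m))$ is sufficient for the sign. No test identifies it with probability above $0.7$. Yet $\bar y-Z=r/2+O_P(m^{-1/2})$, and the posterior variance of $Z$ is at most $2/m$. A band for $Z$ with factor $o(n)$ thus has coverage at most $0.7+o(1)$.

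The same argument applies to two independent simulators whose correlations with the main task are $(r_0,0)$ or $(0,r_0)$. In Step 1, evaluate both and choose the unit vectors orthogonal to the observations of the second. The domain is made finite as above.

## 5 Conclusion and Outlook

With one simulator of nonnegative correlation, the robust scaling factor can be reduced from order $n$ to $n^{3/4}$ and no further, up to logarithms. Limiting the number of batches lowers it to $n^{2/3}B^{1/3}$. Requiring safety only for the main task changes neither exponent.

These are worst-case asymptotic statements, and the constant in Theorem 4 is too large for practical budgets. The lower bound uses a high-dimensional linear kernel and a purpose-built sampling rule, so it does not show that the experiments of Lübsen et al. (2024) were unsafe. It shows that any justification for dropping the displacement term must use properties of the kernel or of the acquisition rule. It remains open whether $n$ in Theorem 4 can be replaced by the number of main-task evaluations when only the main task must be covered.

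## Appendix A. Proof of Lemma 2

Two-task predictive variances decrease in $r^2$ (cf. Chai, 2009). We quantify this decrease and combine it with predictive Hellinger affinities, a standard tool for posterior consistency (Walker, 2004).

**One stage.** For fixed inputs, multiplying the observations of task $i$ by $L_i^{-1}$ gives joint covariance $\begin{pmatrix}I&rR\\ rR^T&I\end{pmatrix}$. This transformation is causal and does not depend on $r$.

Consider a main-task stage $s$; simulator stages are symmetric. Let $P$ be the submatrix of $R$ belonging to all earlier evaluations. By the Schur complement formula, the transformed stage has predictive covariance

$$V(r)=I-r^2R_s(I-r^2P^TP)^{-1}R_s^T .$$

Expanding the inverse in a geometric series shows that, for $r\ge r'$,

$$V(r')-V(r)\succeq(r^2-r'^2)R_sR_s^T .$$

Let $\lambda_j\in(0,1]$ be the eigenvalues of $V(r')^{-1}V(r)$. Since $V(r')\preceq I$,

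$$\sum_j(1-\lambda_j)^2\ge\|V(r')-V(r)\|_2^2\ge(r^2-r'^2)^2\|R_s\|_4^4 .$$

Let $\mathcal A_s$ be the integral of the geometric mean of the two predictive densities. Whatever their means are, the formula for Gaussian affinities gives

$$\mathcal A_s\le\prod_j\Big(1-\frac{(1-\lambda_j)^2}{(1+\lambda_j)^2}\Big)^{1/4}\le\exp\Big(-\frac{(r^2-r'^2)^2\|R_s\|_4^4}{16}\Big).$$

**All stages.** Dividing that geometric mean by $\mathcal A_s$ gives a conditional probability density for stage $s$. The product of these densities integrates to one. With $\Lambda=(r^2-r'^2)^2G/16$, we obtain

$$\int\sqrt{p_rp_{r'}}\;e^{\Lambda}\,dy\le1\qquad\text{for all }r,r'.\tag{6}$$

**The hyperposterior.** We first bound the integral of $p^*=\sup_rp_r$, the normalizer of Shtarkov (1987). By (1),

$$|\partial_r\ln p_r|\le(n+y^TS_r^{-1}y)/(2\nu),$$

and the right side has mean $n/\nu$ under $p_r$. Integrating $p^*\le p_0+\int|\partial_rp_r|\,dr$ over $y$ gives $\int p^*dy\le2n/\nu$.

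Now draw $r'$ from the hyperposterior, independently of $r$ given $y$. With $\bar p=\int p_r\,\pi(dr)$, the triple $(r,r',y)$ has density $p_rp_{r'}/\bar p$ with respect to $\pi\otimes\pi\otimes dy$. By Cauchy–Schwarz, (6) and $\sqrt{p_rp_{r'}}\le p^*$,

$$\big(\mathbb E e^{\Lambda/2}\big)^2\le\iiint\sqrt{p_rp_{r'}}\,e^\Lambda\cdot\iiint\frac{(p_rp_{r'})^{3/2}}{\bar p^{\,2}}\le\int p^*dy\le\frac{2n}\nu .$$

Hence $\mathbb P(\Lambda>4\ell)\le\sqrt{2n/\nu}\,e^{-2\ell}\le\delta^2$.

Given $(r,y)$, the estimate $\hat r$ lies between $r$ and $r'$ with probability at least $\delta$. In that case $|r^2-\hat r^2|\le|r^2-r'^2|$. Therefore

$$\delta\,\mathbb P\big((r^2-\hat r^2)^2G>64\ell\big)\le\delta^2 .$$

Finally, $(r-\hat r)^2\le|r^2-\hat r^2|$ because $r,\hat r\ge0$. ∎

## Appendix B. Proof of Lemma 3

We condition on $r$ and identify functions on $\mathcal X$ with vectors. Let $E_i$ be the matrix whose columns are the coordinate vectors of the inputs in $X_i$. Put

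$$(\alpha_1,\alpha_2)=S_r^{-1}y,\qquad u_j=KE_j\alpha_j,\qquad Q_j=KE_j(K_{jj}+I)^{-1}E_j^TK\preceq K .$$

**Step 1: the displacement.** This step is algebraic, so we regard the inputs as fixed. Fix a test input and a task, and let $(w_1,w_2)$ be the coefficients of the posterior mean for correlation $r'$. The prediction error is $e_1^Tf_1+e_2^Tf_2$ minus the weighted noise. Here $e_i=e_i^0-E_iw_i$, where $e_i^0$ is the coordinate vector of the test input for the tested task and zero for the other.

Put $M=\sum_i(e_i^TKe_i+|w_i|^2)$. The eigenvalues of every admissible correlation matrix lie in $[\nu,2]$. Hence $\sigma_{r'}^2\ge\nu M$ and $\sigma_r^2\le2M$, which proves the variance claim.

Under $r'$, the prediction error is uncorrelated with $y$. Under $r$, its covariance with $y$ is therefore $(r-r')(E_1^TKe_2,\,E_2^TKe_1)$. Multiplying by $S_r^{-1}y$ gives

$$\mu_r-\mu_{r'}=(r-r')(e_1^Tu_2+e_2^Tu_1).$$

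It now suffices to prove the following for each $(i,j)\in\{(1,2),(2,1)\}$. With probability at least $1-\delta$, for all $w$ and all $e^0$ with at most one nonzero entry, the vector $e=e^0-E_iw$ satisfies

$$(e^Tu_j)^2\le\frac{4\ell}\nu(2+d)\,(e^TKe+|w|^2).\tag{7}$$

**Step 2: sparse vectors.** The process $g=(f_j-rf_i)/(1-r^2)$ has cross-covariance $K$ with $f_j$ and zero with $f_i$. Its posterior mean is thus $u_j$.

For deterministic $e$, the posterior mean of $e^Tg$ is a martingale in the number of evaluations, with conditionally Gaussian increments. Its predictable variation is the total reduction in posterior variance. By (1), this is at most $e^TQ_je/\nu$. Consequently,

$$\mathbb E\exp\big(\sqrt\nu\,e^Tu_j-\tfrac12e^TQ_je\big)\le1 .$$

We apply the method of mixtures (Abbasi-Yadkori et al., 2011). Let $D$ be the diagonal part of $K$ and $\tilde Q=Q_j+D/(6n)$. Inputs with $k(x,x)=0$ contribute nothing and can be ignored. For a nonempty $J\subseteq\mathcal X$, integrate over $e$ supported on $J$ with $e_J\sim\mathcal N(0,6nD_{JJ}^{-1})$. Bounding the resulting determinant by Hadamard's inequality gives

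$$\mathbb E\exp\big(\tfrac\nu2\,u_{j,J}^T\tilde Q_{JJ}^{-1}u_{j,J}\big)\le(1+6n)^{|J|/2}.$$

Apply Markov's inequality at level $\delta(2|\mathcal X|)^{-|J|}$. These levels sum to less than $\delta$, and $\ln(1+6n)+2\ln(2|\mathcal X|/\delta)\le2\ell$. By Cauchy–Schwarz, with probability at least $1-\delta$,

$$(e^Tu_j)^2\le\frac{2\ell}\nu\,|\operatorname{supp}e|\;e^T\tilde Qe\qquad\text{for all }e\in\mathbb R^{\mathcal X}.\tag{8}$$

**Step 3: sparsification.** Fix data for which (8) holds. As in Maurey's empirical method, we write $e$ as an average of sparse vectors. Let $H=E_i^T\tilde QE_i+I/(6n)$, and draw an index set $J$ with probability $\det H_{JJ}/\det(I+H)$. Let $\Pi_J$ be $H_{JJ}^{-1}$ padded with zeros. Differentiating $\sum_J\det H_{JJ}=\det(I+H)$ with respect to $H$ gives the identity $\mathbb E_J\Pi_J=(I+H)^{-1}$ of Mutný et al. (2020).

The vector $\tilde w=\Pi_J(I+H)w$ is supported on $J$. Since $\Pi_JH\Pi_J=\Pi_J$ and $\operatorname{tr}H\Pi_J=|J|$,

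$$\mathbb E_J\tilde w=w,\qquad \mathbb E_J(\tilde w-w)^TH(\tilde w-w)=|w|^2,\qquad\mathbb E_J|J|=\operatorname{tr}H(I+H)^{-1}.$$

Thus $\tilde e=e^0-E_i\tilde w$ has mean $e$, at most $1+|J|$ nonzero entries, and $\mathbb E_J\tilde e^T\tilde Q\tilde e\le e^T\tilde Qe+|w|^2$. Take square roots in (8) for $\tilde e$, average over $J$, and apply Cauchy–Schwarz:

$$(e^Tu_j)^2\le\frac{2\ell}\nu\,(1+\mathbb E_J|J|)\,(e^T\tilde Qe+|w|^2).\tag{9}$$

Because $e^0$ has at most one nonzero entry,

$$e^TDe\le2(e^0)^TKe^0+2n|w|^2\le4e^TKe+6n|w|^2 .$$

The last factor in (9) is therefore at most $2(e^TKe+|w|^2)$. To obtain (7), it remains to show that $\mathbb E_J|J|\le1+d$.

**Step 4: the expected support size.** Take $i=1$; for $i=2$, replace $R$ by $R^T$. The matrix $H$ exceeds $E_1^TQ_2E_1=(L_1R)(L_1R)^T$ by a positive semidefinite matrix of trace at most $1/3$. The function $z/(1+z)$ is increasing and 1-Lipschitz on $[0,\infty)$, and $z^2/(1+z^2)\le z^q$ for $1\le q\le2$. Hence

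$$\mathbb E_J|J|\le\tfrac13+\|L_1R\|_q^q\qquad(1\le q\le2).$$

If stage $s$ has $n_s$ evaluations, then $R_s$ has rank at most $n_s$. Therefore

$$\|R\|_2^2=\sum_s\|R_s\|_2^2\le\sum_s\sqrt{n_s}\,\|R_s\|_4^2\le\sqrt{nG}.$$

Next, let $U$ be the part of $R$ belonging to main-task stages, with zeros elsewhere. There are at most $B$ such stages, and they occupy disjoint rows. Summing over them, with each $R_s$ padded by zero columns,

$$\|U\|_4^2=\Big\|\sum_sR_s^TR_s\Big\|_2\le\sum_s\|R_s\|_4^2\le\sqrt{BG}.$$

The same bound holds for $R-U$, so $\|R\|_4\le2(BG)^{1/4}$. Since $\|L_1\|_2^2=\operatorname{tr}(K_{11}+I)\le2n$, Hölder's inequality for Schatten norms gives

$$\|L_1R\|_1\le\|L_1\|_2\|R\|_2\le\sqrt2\,n^{3/4}G^{1/4},$$

$$\|L_1R\|_{4/3}^{4/3}\le(\|L_1\|_2\|R\|_4)^{4/3}\le4n^{2/3}(BG)^{1/3}.$$

Thus $\mathbb E_J|J|\le1+d$. ∎

## Appendix C. Proof of Lemma 5

Put $\tau_j=j/(b-j)$ for $0\le j<b$ and $\tau_b=t$. This sequence increases because $t\ge b$. Let $a_j=\sqrt{\tau_j-\tau_{j-1}}$, so that $|a|^2=t$.

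Let $T$ be the lower triangular Cholesky factor of $I+aa^T$, and let $g=T^{-1}a$. The Sherman–Morrison formula, applied to the leading $j\times j$ block, gives

$$g_1^2+\dots+g_j^2=\frac{\tau_j}{1+\tau_j}.$$

The right side equals $j/b$ for $j<b$ and is less than one for $j=b$. Hence $g_j^2\le1/b$ and $|g|\le1$. Let $N$ be the strictly lower triangular part of $gg^T$, so that $\|N\|_2\le1$, and define

$$F=-t^{-1}\,TNT^{-1}.$$

This matrix is strictly lower triangular.

Since $\sum_ic_i=0$, averaging (3) gives $\bar y=a\bar Y+\bar\epsilon$. Therefore $\hat W-W=\bar\Theta/\sqrt t+a^T\bar\epsilon/t$, which proves (ii).

For (i), take an orthonormal basis of the vectors in $\mathbb R^m$ whose entries sum to zero. For each basis vector $o$, write $y_o=\sum_io_iy_i$, and define $Y_o$ and $\epsilon_o$ likewise. Then

$$y_o=aY_o+\tilde vFy_o+\epsilon_o,\qquad Y_o\sim\mathcal N(0,1+v/t).$$

The vector $\bar y$ and the $m-1$ vectors $y_o$ are independent and determine all observations, so their divergences add. The vector $\bar y$ is obtained through a fixed channel from

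$$\bar Y\sim\mathcal N\big(\theta/\sqrt t,\ 1+(1+v/t)/m\big),$$

and contributes $O(1/t)$.

The vector $\zeta_o=T^{-1}y_o$ is centered Gaussian with covariance

$$\Gamma=\Big(I+\frac{\tilde v}tN\Big)^{-1}\Big(I+\frac vtgg^T\Big)\Big(I+\frac{\tilde v}tN\Big)^{-T}.$$

Expanding the inverses and using $gg^T=\operatorname{diag}(g_j^2)+N+N^T$ gives

$$\Gamma=I+\frac vt\operatorname{diag}(g_j^2)+\frac{v-\tilde v}t(N+N^T)+O(t^{-2}),$$

with the remainder measured in Frobenius norm. As $\sum_jg_j^4\le1/b$ and $t^{-2}\le1/b$,

$$\|\Gamma-I\|_2^2=O\Big(t^{-2}\big(b^{-1}+(v-\tilde v)^2\big)\Big).$$

For $t\ge C$ we have $\|\Gamma-I\|_2\le1/2$. The divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I)$ is then at most $\|\Gamma-I\|_2^2$. Summing over $o$ proves (i).

Finally, $\sum_i|c_i|^2=t^{-2}\sum_o|TN\zeta_o|^2$. Since $\Gamma\preceq2I$ and $\|TN\|_2^2\le1+t$, its expectation is at most $2m(1+t)/t^2$. This proves (iii). ∎
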